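# Domain Adaptation without Target Information: A Cube-Root Law for Misspecified Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting is the standard remedy for a misspecified hypothesis class under covariate shift, and its accuracy is limited by estimation of the likelihood ratio. We show that a learner allowed to leave the class can do better without seeing the target. Let the loss be smooth and strongly convex, and let the conditional label law be arbitrary. Suppose that, for each $\epsilon$, the possible ratios lie uniformly within $\epsilon$ of a linear space of dimension $K(\epsilon)$. Under bounded overlap, $n$ source observations suffice to compete on the target with the best of $N$ hypotheses at the rate
$$\frac{\log N}{n}+\inf_{0<\delta\le1}\Big\{\delta^2+\frac1n\Big(\int_\delta^1\{\epsilon K(\epsilon)\}^{1/3}\,d\epsilon\Big)^3\Big\}.$$
We prove a matching lower bound for every profile of dimensions. For $\beta$-smooth densities in dimension $d$, the rate is $1/n$ if $\beta>d/4$, $(\log n)^3/n$ if $\beta=d/4$, and $n^{-2\beta/(d-2\beta)}$ otherwise. If $\beta\ge d/6$, even exact knowledge of the target covariate law does not improve it. If $d/6<\beta<d/2$, every method that reweights the sample and fits within the class is polynomially slower. The guarantee extends to all the doubly-anchored structural bridges of Kepplinger and Vidyashankar, with no bridge coordinate to tune.

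**Keywords:** unsupervised domain adaptation, covariate shift, misspecification, improper learning, minimax rates, distributionally robust optimization

## 1 Introduction

A predictor trained on one population is often used on another. If the hypothesis class contains the Bayes rule, a covariate shift with bounded likelihood ratio costs only a constant factor. Otherwise the best hypothesis depends on the covariate law. The usual response is to reweight the source sample by an estimate of the ratio $\varrho=dP_T^X/dP_S^X$.

Kepplinger and Vidyashankar (2026) derive families of such weights, called bridges, from distributionally robust optimization (DRO) with a source anchor and a target anchor. They assume smooth covariate densities and leave the conditional label law unrestricted. Their risk bound for a fixed class is then dominated by density-estimation error. They also show that the weights cancel to first order in local regression. Together, these findings raise two questions. Can a small local correction to a global fit replace the weights? If so, what is left for the target sample to contribute?

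We answer both questions for smooth, strongly convex losses. These include the squared and Brier losses and, by a simple reduction, the logistic loss. We make three contributions.

First, we bound the target excess risk of a source-only learner for an arbitrary class of ratios on an arbitrary covariate space (Theorem 1). The class enters only through the dimensions of the linear spaces that approximate it, and the bound is sharp for every sequence of dimensions (Theorem 6). The resulting criterion for the parametric rate is $\int_0^1\{\epsilon K(\epsilon)\}^{1/3}d\epsilon<\infty$. It permits $K(\epsilon)$ to grow almost as fast as $\epsilon^{-4}$, whereas Dudley's entropy integral stops at $\epsilon^{-2}$.

Second, we determine the minimax rate in the smooth-density model for every target sample size (Theorem 7). There are transitions at $\beta=d/6$ and $\beta=d/4$. We also determine the best rate available to reweighted fitting within the class, which becomes parametric only at $\beta=d/2$.

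Third, we show that one source-only predictor competes with the best hypothesis under every structural bridge. For the symmetric loss-aware problems, only the loss scale has to be supplied (Corollary 8).

### 1.1 Example: a one-scale toy model

Divide the covariate space into $K$ cells of equal source mass, each containing $n/K$ observations with unit noise variance. In cell $k$ the regression function is $\gamma\tau_k$, where the unknown signs $\tau_k$ sum to zero. The likelihood ratio is $1+a\theta\tau_k$, with $a<1$ and an unknown sign $\theta$. The hypotheses are the constants, and the loss is squared error.

The best constant on the target is $a\gamma\theta$. It improves on zero by $a^2\gamma^2$, in a direction about which the source sample says nothing. No constant fitted to the source can recover this gain.

Now predict $\lambda\bar Y_k$ in cell $k$, where $\bar Y_k$ is the cell mean. The target excess risk over the best constant is
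$$a^2\gamma^2-2\lambda\gamma^2+\lambda^2(\gamma^2+K/n).$$
The unshrunk fit $\lambda=1$ pays $K/n$ when $\gamma=0$. The choice $\lambda=a^2$ pays at most $a^4K/n$ for every $\gamma$.

Thus a shift can move the best hypothesis only through structure in the residuals, and a very weak fit to that structure repays the loss. Theorem 1 combines the costs $a^4K/n$ across scales.

### 1.2 Setup and assumptions

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and let $\mu$ be a known probability measure on $\mathcal X$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The class $\mathcal H$ consists of at most $N$ measurable maps $\mathcal X\to[-1,1]$, where $N\ge2$. Fix $B,M\ge2$.

**Assumption 1 (Curved loss).** The measurable loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ has a derivative $\ell'$ in its first argument. For all $y$ and $a\ne b$,
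$$|\ell(0,y)|\le M,\qquad|\ell'(0,y)|\le M,\qquad \frac1M\le\frac{\ell'(a,y)-\ell'(b,y)}{a-b}\le M.$$

**Assumption 2 (Overlap).** The source covariate law has a $\mu$-density $p$ with values in $[1/B,B]$. The target is
$$P_T(dx,dy)=w(x)P_S^X(dx)P_T^{Y|X}(dy\mid x),$$
where $w$ belongs to a known class $\mathcal W$ of measurable functions with values in $[1/B,B]$.

We call such a pair $(P_S,P_T)$ admissible. To accommodate unnormalized bridge weights, we do not require $P_T$ to have mass one.

**Assumption 3 (Rank profile).** There are linear spaces $V_0,V_1,\dots$ of bounded measurable functions with $\dim V_j\le K_j$, where $V_0$ is the constants and $K_0=1$. For every $j$, each $w\in\mathcal W$ is within $B2^{-j}$ of $V_0+\dots+V_j$ in the supremum norm.

Put
$$S_J=\sum_{j=0}^J(16^{-j}K_j)^{1/3},\qquad \varepsilon_n=\inf_{J\ge0}\Big\{4^{-J}+\frac{S_J^3}{n}\Big\}.\tag{1}$$
Let $K(\epsilon)$ be the least dimension of a space approximating $\mathcal W$ uniformly to within $\epsilon$. We may take $K_j=K(2^{-j})$ for $j\ge1$, and comparing the sum with an integral gives the expression in the abstract.

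Write $R_D(f)=\int\ell(f(x),y)\,dP_D$ for $D\in\{S,T\}$. A *source-only learner* maps $n$ independent observations from $P_S$ to a function $\hat f$, which need not belong to $\mathcal H$. Its excess risk is
$$\mathcal E(\hat f)=\mathbb E R_T(\hat f)-\min_{h\in\mathcal H}R_T(h).$$
Conditional shift is measured by
$$\delta_T^\circ=\int H^2\big(P_T^{Y|X=x},P_S^{Y|X=x}\big)\,P_T^X(dx),\qquad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2.$$
This vanishes under covariate shift. Since $H^2\le D_{\rm KL}$, the target-feasibility assumption of Kepplinger and Vidyashankar implies $\delta_T^\circ\le\rho_T$ for each of their three divergence pairings, where $\rho_T$ is the target radius.

Positive constants $c,C$ may change from line to line. In Section 3 they depend only on $B$ and $M$. Afterwards they may also depend on $\beta$ and $d$.

## 2 Related Literature

Weighted fitting of misspecified models under covariate shift goes back to Shimodaira (2000), and Cortes et al. (2010) give learning bounds for it. For well-specified models, unweighted estimators can be optimal (Ma et al., 2023; Ge et al., 2024). Under misspecification, doubly robust methods reduce the effect of ratio estimation by also estimating the regression function (Kato et al., 2023; Lee and Ma, 2025). Adil and Błasiok (2025) estimate target means of unrestricted bounded functions. These last three works use target covariates.

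The idea that one source-trained predictor can serve many targets is due to earlier work. Kim et al. (2022) obtain such "universal adaptability" from multicalibration. Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) competes with a different hypothesis on each group. Agarwal and Zhang (2022) minimize worst-case regret over a weight class while staying inside $\mathcal H$, so their regret need not vanish. The sample bounds in this literature are expressed through cardinality, entropy or combinatorial dimension. A remark in Section 3.4 shows that our rate cannot follow from cardinality or entropy alone.

The upper bound uses four known devices:

- minimax duality, to pass to a Bayes problem (Bubeck et al., 2015);
- conditioning on the best hypothesis, paid for by mutual information (Russo and Van Roy, 2016);
- progressive averaging of Bayes rules (Yang and Barron, 1999; Catoni, 2004);
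- the relation between the slope of the Bayes risk and the squared posterior covariance, known for Gaussian channels (Guo et al., 2011).

The new step is to bound the target excess risk by the slope of the source learning curve, less its height. Appendix A uses a collision argument in the manner of Ben-David and Urner (2012) and Robins et al. (2009). Appendix B combines second-order debiasing (Robins et al., 2008; Newey and Robins, 2018) with two-point aggregation (Audibert, 2007). To our knowledge, the rate (1) and the last two columns of Table 1 below $\beta=d/2$ are new.

**Table 1.** Minimax excess risk for $\beta$-smooth densities, fixed $N$, and $n$ observations from each domain.

| Smoothness | Any weights, output in $\operatorname{span}\mathcal H$ | Source-only learners | All learners |
|---|---|---|---|
| $\beta<d/6$ | $n^{-4\beta/(2\beta+d)}$ | $n^{-2\beta/(d-2\beta)}$ | $n^{-4\beta/(2\beta+d)}$ |
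| $d/6\le\beta<d/4$ | $n^{-4\beta/(2\beta+d)}$ | $n^{-2\beta/(d-2\beta)}$ | $n^{-2\beta/(d-2\beta)}$ |
| $\beta=d/4$ | $n^{-2/3}$ | $(\log n)^3/n$ | $(\log n)^3/n$ |
| $d/4<\beta<d/2$ | $n^{-4\beta/(2\beta+d)}$ | $1/n$ | $1/n$ |
| $\beta\ge d/2$ | $1/n$ | $1/n$ | $1/n$ |

The bound of Kepplinger and Vidyashankar, which does not use curvature, is of order $(\log n/n)^{\beta/(2\beta+d)}$ in this setting.

## 3 Source-only risk bounds

**Theorem 1 (Source-only target-risk bound).** *Under Assumptions 1–3, for every $n\ge1$ there is a source-only learner $\hat f$ such that, for every admissible pair,*
$$\mathcal E(\hat f)\le C\Big\{\frac{\log N}{n}+\varepsilon_n+\delta_T^\circ\Big\}.$$
*The learner does not depend on $p$, $w$ or $\delta_T^\circ$.*

**Idea of the proof.** Put a prior on the problem and use the Bayes rule for the *source* risk. Let $\Phi_t$ be its source advantage over the comparator after $t$ observations. Since $w$ is bounded below, a fixed fraction of this advantage survives on the target. The shift can hurt only by correlating with the residual that is still unknown. But a large residual covariance in few dimensions makes the next observation useful. Up to the other terms in the theorem, the target excess risk at time $t$ is therefore at most
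$$CS_J^{3/2}(\Phi_{t+1}-\Phi_t)^{1/2}-c\,\Phi_t .$$
A nonnegative curve cannot stay both steep and low, and summation by parts makes this quantitative.

### 3.1 Reduction to a Bayes problem

By Assumption 1, every mixture of the functions $\ell(\cdot,y)$ has a unique minimizer, which lies in $A=[-M^2,M^2]$. On $A$ we have $|\ell'|\le L:=M+M^3$.

**Lemma 2 (Minimax reduction).** *It suffices to prove the following, with $C$ independent of $\mathcal Y$. If $\mathcal Y$ is finite and $(P_S,P_T,h)$ is drawn from a finitely supported prior on admissible pairs and hypotheses, then some $A$-valued source-only learner satisfies*
$$\mathbb E\{R_T(\hat f)-R_T(h)-C\delta_T^\circ\}\le C\{n^{-1}\log N+\varepsilon_n\}.\tag{2}$$

*Proof.* The functions $\ell(\cdot,y)$ are uniformly bounded and Lipschitz on $A$. Hence some measurable map from $\mathcal Y$ to a finite subset of itself changes the loss by at most $1/n$ on $A$. Applying it to the labels changes excess risks by at most $2B/n$ and does not increase $\delta_T^\circ$. We may thus take $\mathcal Y$ finite.

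Let $\lambda$ be the product of $\mu$ and counting measure on $\mathcal Y$. Viewed as functions of the sample and the test point, the $A$-valued learners form a convex, weakly compact subset of $L^2(\lambda^n\otimes\mu)$. The left side of (2) is affine in the prior. In the learner it is convex and norm continuous, hence weakly lower semicontinuous. Under these conditions the minimax theorem of Fan (1953) allows the minimum over learners and the supremum over priors to be exchanged, and the minimum is attained. One learner therefore satisfies (2) for all priors, including point masses. ∎

Fix such a prior. Given $(P_S,P_T,h)$, let $Z_t=(X_t,Y_t)$ be independent draws from $P_S$, and let $P(x,y)$ be the $\lambda$-density of $P_S$. Define
$$\mathcal F_t=\sigma(Z_1,\dots,Z_t),\quad\mathcal G_t=\mathcal F_t\vee\sigma(h),\quad \bar P_t=\mathbb E[P\mid\mathcal F_t],\quad\tilde P_t=\mathbb E[P\mid\mathcal G_t].$$
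The covariate marginals of $\bar P_t$ and $\tilde P_t$ take values in $[1/B,B]$. The corresponding source Bayes rules are
$$f_t(x)=\arg\min_a\sum_y\bar P_t(x,y)\ell(a,y),\qquad\tilde f_t(x)=\arg\min_a\sum_y\tilde P_t(x,y)\ell(a,y).$$
Only $f_t$ is available to the learner. Put $\iota_t=\mathbb E\|f_t-\tilde f_t\|^2$.

**Lemma 3 (Cost of revealing the comparator).** $\sum_{t=0}^{n-1}\iota_t\le C\log N$.

*Proof.* Fix $x$. Strong convexity and the two first-order conditions give
$$\frac{|f_t-\tilde f_t|}{BM}\le\Big|\sum_y\tilde P_t\,\ell'(f_t,y)\Big|=\Big|\sum_y(\tilde P_t-\bar P_t)\ell'(f_t,y)\Big|\le L\sum_y|\tilde P_t-\bar P_t|.$$
By Cauchy–Schwarz, the square of the last sum is at most $4B\sum_y(\tilde P_t^{1/2}-\bar P_t^{1/2})^2$. Integrating over $x$ and using $H^2\le D_{\rm KL}$ gives
$$\iota_t\le C\,\mathbb E D_{\rm KL}(\tilde P_t\Vert\bar P_t)=C\,I(h;Z_{t+1}\mid Z_1,\dots,Z_t).$$
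By the chain rule, these mutual informations sum to at most $\log N$. ∎

### 3.2 The source learning curve

Define the learning curve, the residual and its second-moment kernel by
$$\Phi_t=\mathbb E\{R_S(h)-R_S(\tilde f_t)\},\qquad \xi_t(x)=\sum_yP(x,y)\,\ell'(\tilde f_t(x),y),$$
$$\Sigma_t(x,x')=\mathbb E[\xi_t(x)\xi_t(x')\mid\mathcal G_t].$$
We have $|\xi_t|\le BL$. We regard $\Sigma_t$ as a positive operator on $L^2(\mu)$, with Hilbert–Schmidt norm $\|\Sigma_t\|_{\rm HS}$.

**Lemma 4 (Height and slope).** *For every $t\ge0$,*
$$0\le\Phi_t\le C\,\mathbb E\|\tilde f_t-h\|^2\le C,\qquad \Phi_{t+1}-\Phi_t\ge c\,\mathbb E\|\Sigma_t\|_{\rm HS}^2 .$$

*Proof.* Both $h$ and $\tilde f_t$ are $\mathcal G_t$-measurable, so
$$\Phi_t=\mathbb E\int\sum_y\tilde P_t\,\{\ell(h,y)-\ell(\tilde f_t,y)\}\,d\mu .$$
The first claim follows from optimality of $\tilde f_t$ and the upper curvature bound.

For the second claim, consider the $\mathcal G_{t+1}$-measurable function
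$$e(x)=\Sigma_t(x,X_{t+1})\,\ell'(\tilde f_t(X_{t+1}),Y_{t+1}).$$
Given $P$ and $\mathcal G_t$, its mean is $\Sigma_t\xi_t$. Consequently,
$$\mathbb E[\langle\xi_t,e\rangle\mid\mathcal G_t]=\|\Sigma_t\|_{\rm HS}^2,\qquad\mathbb E[\|e\|^2\mid\mathcal G_t]\le BL^2\|\Sigma_t\|_{\rm HS}^2 .$$
The rule $\tilde f_{t+1}$ minimizes expected source risk among bounded $\mathcal G_{t+1}$-measurable rules. For $s>0$ it follows that
$$\mathbb ER_S(\tilde f_{t+1})\le\mathbb ER_S(\tilde f_t-se)\le\mathbb ER_S(\tilde f_t)-s\,\mathbb E\langle\xi_t,e\rangle+\tfrac12s^2BM\,\mathbb E\|e\|^2 .$$
Take $s=1/(B^2L^2M)$. ∎

The class $\mathcal W$ enters only through the next lemma.

**Lemma 5 (Correlation of the ratio with the residual).** *For every bounded $\mathcal G_t$-measurable function $\varphi$ and every $J\ge0$,*
$$\mathbb E[\langle w\varphi,\xi_t\rangle\mid\mathcal G_t]\le C\|\varphi\|\big\{2^{-J}+S_J^{3/4}\|\Sigma_t\|_{\rm HS}^{1/2}\big\}.$$

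*Proof.* Condition on $\mathcal G_t$. Let $\Pi_j$ be the orthogonal projection onto $\varphi\cdot(V_0+\dots+V_j)$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The $\Delta_j$ are mutually orthogonal projections of rank at most $K_j$.

Assumption 3 gives $\|(I-\Pi_j)(w\varphi)\|\le B2^{-j}\|\varphi\|$ for every $w\in\mathcal W$. Hence $\|\Delta_j(w\varphi)\|\le2B2^{-j}\|\varphi\|$ for all $j\ge0$, and
$$\langle w\varphi,\xi_t\rangle\le C\|\varphi\|\Big\{2^{-J}+\sum_{j\le J}2^{-j}\|\Delta_j\xi_t\|\Big\}.$$
Put $x_j=\|\Delta_j\Sigma_t\Delta_j\|_{\rm HS}$. Then $\sum_jx_j^2\le\|\Sigma_t\|_{\rm HS}^2$, and
$$\mathbb E[\|\Delta_j\xi_t\|^2\mid\mathcal G_t]=\operatorname{tr}(\Delta_j\Sigma_t\Delta_j)\le K_j^{1/2}x_j .$$
Hölder's inequality with exponents $4/3$ and $4$ completes the proof, since
$$\sum_{j\le J}2^{-j}K_j^{1/4}x_j^{1/2}\le S_J^{3/4}\Big(\sum_jx_j^2\Big)^{1/4}.\qquad∎$$

### 3.3 Proof of Theorem 1

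**Step 1: the target risk at one time.** Put $\varphi=f_t-h$ and $\mathcal E_t=\mathbb E\{R_T(f_t)-R_T(h)\}$. Strong convexity gives
$$\ell(f_t,y)-\ell(h,y)\le\varphi\,\ell'(f_t,y)-\varphi^2/(2M).$$
The derivative $\ell'$ is bounded and Lipschitz on $A$, and total variation is at most $H$. Thus at each $x$,
$$\Big|p(x)\sum_yP_T^{Y|X}(y\mid x)\ell'(f_t,y)-\xi_t(x)\Big|\le C\big\{|f_t-\tilde f_t|+H(P_T^{Y|X=x},P_S^{Y|X=x})\big\}.$$
Integrating the first inequality against $P_T$ and using the second yields
$$R_T(f_t)-R_T(h)\le\langle w\varphi,\xi_t\rangle+C\|\varphi\|\big\{\|f_t-\tilde f_t\|+(\delta_T^\circ)^{1/2}\big\}-\frac{\|\varphi\|^2}{2B^2M}.$$
Take expectations and apply Lemma 5. Use half of the negative term to absorb the factors $\|\varphi\|$. This gives
$$\mathcal E_t\le-c\,\mathbb E\|\varphi\|^2+C\big\{4^{-J}+\iota_t+\mathbb E\delta_T^\circ+S_J^{3/2}\,\mathbb E\|\Sigma_t\|_{\rm HS}\big\}.$$
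Now $\mathbb E\|\varphi\|^2\ge\frac12\mathbb E\|\tilde f_t-h\|^2-\iota_t$. By Lemma 4 and Jensen's inequality, there is $c_1>0$ with
$$\mathcal E_t\le-c_1\Phi_t+C\big\{4^{-J}+\iota_t+\mathbb E\delta_T^\circ+S_J^{3/2}(\Phi_{t+1}-\Phi_t)^{1/2}\big\}.\tag{3}$$

**Step 2: summation by parts.** Multiply (3) by $n-t$, and use
$$C(n-t)S_J^{3/2}(\Phi_{t+1}-\Phi_t)^{1/2}\le\frac{c_1}3(n-t)^2(\Phi_{t+1}-\Phi_t)+C'S_J^3 .$$
Because $\Phi_t\ge0$,
$$\sum_{t=0}^{n-1}(n-t)^2(\Phi_{t+1}-\Phi_t)\le\sum_{t=1}^{n}\{2(n-t)+1\}\Phi_t\le3\sum_{t=0}^{n-1}(n-t)\Phi_t+\Phi_n .$$
The terms in $\Phi_t$ with $t<n$ therefore cancel. Lemma 3 and $\Phi_n\le C$ leave
$$\sum_{t=0}^{n-1}(n-t)\,\mathcal E_t\le C\big\{n^2(4^{-J}+\mathbb E\delta_T^\circ)+n\log N+nS_J^3\big\}.$$

**Step 3: the learner.** Put
$$\hat f=\sum_{t=0}^{n-1}\frac{2(n-t)}{n(n+1)}\,f_t .$$
This rule does not depend on $J$. Convexity of $R_T$ and an infimum over $J$ give (2), and Lemma 2 gives the theorem. ∎

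**Remark (Other losses and classes).** The theorem applies to any loss that has a curved majorant agreeing with it on $[-1,1]$. For the logistic loss, set the second derivative to $1/4$ outside that interval. An infinite class may be replaced by an $L^1(\mu)$-net of radius $1/n$. For a VC-type class with exponent $V$, this gives $\log N\lesssim V\log n$.

**Remark (Unions of ratio classes).** Suppose $\mathcal W$ is a union of $N'$ classes with a common profile but different spaces $V_j$. Including the index of the class in $\mathcal G_t$ proves the same bound with $\log(NN')$ in place of $\log N$. This covers, for example, smooth ratios that depend on a few unknown coordinates of a high-dimensional covariate.

### 3.4 Sharpness for every rank profile

All lower bounds use the squared loss with $Y\in\{-1,1\}$. They rest on one inequality. Let $\tau$ be a fair sign, let $U$ be independent of $\tau$, and let $\mathbb P_\pm$ be the laws of the data $D$ given $U$ and $\tau=\pm1$. Then
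$$\mathbb E\big(\mathbb E[\tau\mid D]\big)^2\le\mathbb E\int\frac{(d\mathbb P_+-d\mathbb P_-)^2}{2(d\mathbb P_++d\mathbb P_-)}\le\mathbb EH^2(\mathbb P_+,\mathbb P_-)\le\mathbb ED_{\rm KL}(\mathbb P_+\Vert\mathbb P_-).\tag{4}$$

**Theorem 6 (Matching lower bound).** *For every sequence of nonnegative integers $(K_j)_{j\ge1}$, there are $\mathcal X$, $\mu$ and $\mathcal W$ satisfying Assumptions 2 and 3 with $B=2$ and having the following property. For all $n\ge1$, $2\le N\le e^n$ and $\rho\in[0,1]$, there is a class of at most $N$ hypotheses for which every source-only learner satisfies*
$$\sup\mathcal E(\hat f)\ge c\Big\{\frac{\log N}n+\varepsilon_n+\rho\Big\}.$$
*The supremum is over admissible pairs of probability laws with $\delta_T^\circ\le\rho$, and $c$ is universal.*

*Proof.* Let $\mu$ be uniform on $\mathcal X=[0,1)\times\{-1,1\}^{\mathbb N}$, with points $x=(x_0,x_1,\dots)$, and take $p=1$. For $j\ge1$ and $1\le k\le K_j$, put
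$$\psi_{jk}(x)=x_j\,\mathbf 1\{k-1\le K_jx_0<k\}.$$
Levels with $K_j=0$ are omitted throughout. These functions are orthogonal and have mean zero. The class
$$\mathcal W=\Big\{1+\tfrac12\sum_{j,k}2^{-j}c_{jk}\psi_{jk}:|c_{jk}|\le1\Big\}$$
has the required profile. It suffices to obtain each of the three terms separately.

**Step 1: the classical terms.** Take $w=1$. Divide $\mathcal X$ into $V=\lfloor\log_2N\rfloor$ sets of equal mass. Let the regression function be $\pm b$ on each set, with independent fair signs, and let $\mathcal H$ consist of all these functions. By (4), the average excess risk is at least $b^2(1-Cnb^2/V)$. Taking $b^2=cV/n$ gives the aggregation rate $\log N/n$ of Tsybakov (2003).

For the term $\rho$, let the source regression function be zero and the target regression function be $\pm\sqrt\rho$. Take $\mathcal H=\{\pm\sqrt\rho\}$. Then $\delta_T^\circ\le\rho$, and the average excess risk is at least $\rho$.

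**Step 2: a multiscale prior.** Let $\theta$ and the $\tau_{jk}$ be independent fair signs. Choose $\gamma_1,\dots,\gamma_J\ge0$ with $\sum_j\gamma_j\le1/2$. Under covariate shift, take the regression function and the ratio to be
$$\eta=\sum_{j\le J,\,k}\gamma_j\tau_{jk}\psi_{jk},\qquad w=1+\frac\theta2\sum_{j\le J,\,k}2^{-j}\tau_{jk}\psi_{jk}.$$
Then $\langle w,\eta\rangle=\theta b$, where $b=\frac12\sum_j2^{-j}\gamma_j$. With $\mathcal H=\{\pm b\}$,
$$R_T(f)-R_T(\theta b)=b^2+\int w(f^2-2f\eta)\,d\mu .$$
The sign $\theta$ is independent of $(\tau,D)$, so averaging over it replaces $w$ by one. The average excess risk is therefore at least $b^2-\mathbb E\|\mathbb E[\eta\mid D]\|^2$.

Apply (4) to $\tau_{jk}$, with the other signs as $U$. The Kullback–Leibler divergence is at most $Cn\gamma_j^2/K_j$. By orthogonality, the average excess risk is at least
$$b^2-Cn\sum_{j\le J}\gamma_j^4/K_j .\tag{5}$$

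**Step 3: optimization.** Suppose $S'=S_J-1>0$, and put $\gamma_j=t\,2^j(16^{-j}K_j)^{1/3}/S'$. Then $\sum_j\gamma_j\le t2^J$, and (5) equals $t^2/4-Cnt^4/S'^3$. Take $t^2$ to be a small multiple of $\min\{4^{-J},S'^3/n\}$. Together with the bound $c/n$ from Step 1, this gives the lower bound
$$c\min\{4^{-J},S_J^3/n\}\qquad\text{for every }J\ge0 .$$
Let $J$ be the least index with $S_J^3/n\ge4^{-J}$. If $J=0$, then $n=1$ and we are done. Otherwise the indices $J-1$ and $J$ give the lower bounds $cS_{J-1}^3/n$ and $c4^{-J}$. The larger of these is at least a constant multiple of $\varepsilon_n$. ∎

**Remark (Rank cannot be replaced by entropy).** On $\{-1,1\}^K$, let $Y=\chi(X)$ for a uniformly random nonconstant parity $\chi$, and let $w=1+a\theta\chi$. This class of ratios has log-cardinality of order $K$. Given the covariates, at most $2^n$ label patterns are possible, so $\mathbb E\|\mathbb E[\chi\mid D]\|^2\le2^{n+1-K}$. The argument of Step 2 gives excess risk at least $a^2-2^{n+1-K}$. For $K=2n$ and $a=n^{-1/4}$, this is of order $n^{-1/2}$. A class of *dimension* $K$ with the same amplitude costs only $O(1/n)$.

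## 4 Minimax rates under smooth covariate densities

We now take $\mathcal X=[0,1]^d$ with Lebesgue measure and assume covariate shift. The source and target covariate densities $p,q$ take values in $[1/B,B]$ and have $\beta$-Hölder–Zygmund norm at most $B$. The conditional label law is arbitrary. This is the density model in Section 4.7 of Kepplinger and Vidyashankar (2026).

We use two standard properties of Hölder–Zygmund balls. Products and compositions with smooth functions map balls into balls. On a cube of side $s$, each member is uniformly within $Cs^\beta$ of a polynomial of degree $\lfloor\beta\rfloor$.

The learner now also receives $m$ independent target covariates, where $m=\infty$ means that $q$ is known. Put $m_*=\min\{m,n\}$ and
$$\mathfrak M_{n,m}=\sup_{\ell,\mathcal H}\ \inf_{\hat f}\ \sup_{P_S,P_T}\mathcal E(\hat f).$$
The outer supremum is over curved losses and classes of at most $N$ hypotheses. Define $\mathfrak M^{\rm span}_{n,m}$ in the same way for learners with output in $\operatorname{span}\mathcal H$. These include weighted empirical risk minimization over $\mathcal H$ or its convex hull, however the weights are estimated, tempered or tuned. Finally, let
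$$r_n=\begin{cases}1/n,&\beta>d/4,\\ (\log n)^3/n,&\beta=d/4,\\ n^{-2\beta/(d-2\beta)},&\beta<d/4.\end{cases}$$

**Theorem 7 (The value of target covariates).** *Let $n\ge2$ and $2\le N\le e^n$.*

1. *If $m=0$, or if $\beta\ge d/6$ and $0\le m\le\infty$, then*
$$\mathfrak M_{n,m}\asymp\frac{\log N}n+r_n .$$
2. *If $\beta<d/6$ and $m\ge1$, then*
$$\mathfrak M_{n,m}\asymp\min\big\{r_n,\ (nm_*)^{-2\beta/(2\beta+d)}\big\}.$$
3. *For all $\beta>0$ and $m\ge1$,*
$$\mathfrak M^{\rm span}_{n,m}\asymp\frac1{m_*}+(nm_*)^{-2\beta/(2\beta+d)}.$$

*In parts 2 and 3 the constants may also depend on $N$.*

*Proof.* The ratios $q/p$ lie in a fixed Hölder–Zygmund ball and take values in $[B^{-2},B^2]$. Piecewise polynomials give a rank profile with $K_j\le C2^{jd/\beta}$. Hence
$$S_J\le C\sum_{j\le J}2^{j(d/\beta-4)/3}.$$
Let $J\to\infty$ if $\beta>d/4$. Take $4^J\asymp n$ if $\beta=d/4$, and $2^{J(d/\beta-2)}\asymp n$ if $\beta<d/4$. In each case $\varepsilon_n\le Cr_n$, so Theorem 1 gives the upper bound in part 1 for all $\beta$ and $m$.

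Appendix B proves the upper bound in part 3. For part 2, put $K=(nm_*)^{d/(2\beta+d)}$, so that the second entry of the minimum equals $K^{-2\beta/d}=K/(nm_*)$. When this entry is the smaller one, $K\ge n$, and so it dominates $1/m_*$. The learner of part 3 then attains it. Appendix A proves all the lower bounds. ∎

## 5 Application to doubly-anchored bridges

The three structural bridges of Kepplinger and Vidyashankar weight the source law by $g_\alpha(\varrho)$, where
$$g^{\rm KL}_\alpha(u)=u^\alpha,\qquad g^{\rm HD}_\alpha(u)=(1-\alpha+\alpha\sqrt u)^2,\qquad g^{\rm KH}_\alpha(u)=\exp\Big\{2W_0\Big(\frac{\alpha\sqrt u}{1-\alpha}\Big)\Big\}.$$
Here $W_0$ is the Lambert function and $\alpha\in[0,1]$, with $\alpha<1$ for the last map. Let $R_\alpha$ be the risk under the normalized bridge law.

Their loss-aware risk is $\Psi(f)=\sup_Q\mathbb E_QL_f$. The supremum is over laws within divergence $\rho_S$ of $P_S$ and within $\rho_T$ of $P_T^X\otimes P_S^{Y|X}$, and we assume that such laws exist. Take $L_f=(f(X)-Y)^2$ with $f$ and $Y$ in $[-1,1]$, and put $\bar\rho=(1-\alpha)\rho_S+\alpha\rho_T$. For the two symmetric pairings, the profiled dual criteria are
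$$\Psi^{\rm KL}_{\alpha,\nu}(f)=\nu\bar\rho+\nu\log\mathbb E_S\big[\varrho^\alpha e^{L_f/\nu}\big],\qquad\nu>0,$$
$$\Psi^{\rm HD}_{\alpha,\nu}(f)=\nu-\frac{(1-\bar\rho/2)_+^2}{\mathbb E_S[g^{\rm HD}_\alpha(\varrho)/(\nu-L_f)]},\qquad\nu>4.$$
Each is an upper bound on $\Psi(f)$. To see this, average the two constraints with weights $1-\alpha$ and $\alpha$. Then apply the Gibbs variational inequality in the first case and Cauchy–Schwarz in the second.

**Corollary 8 (No bridge coordinate to tune).** *Let $p,q$ be as in Section 4.*

1. *For each curved loss, one source-only learner satisfies*
$$\mathbb ER_\alpha(\hat f)\le\min_{h\in\mathcal H}R_\alpha(h)+C\{n^{-1}\log N+r_n\}$$
*for every target, all three geometries and every $\alpha$.*
2. *For each symmetric pairing and each $\nu$, one source-only learner satisfies*
$$\mathbb E\Psi(\hat f_\nu)\le\min_\alpha\min_{h\in\mathcal H}\Psi_{\alpha,\nu}(h)+C_\nu\{n^{-1}\log N+r_n\}$$
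*for every target and every pair of radii.*

*Proof.* Put $z(s)=\frac d{ds}\log g_\alpha(e^s)$. In each geometry $0\le z\le1$, and $z'$ equals $0$, $z(1-z)/2$ and $z(1-z)^2/2$, respectively. Every derivative of $z$ is thus bounded uniformly in $\alpha$. It follows that the weights $g_\alpha(\varrho)/g_\alpha(1)$ lie in one Hölder–Zygmund ball and are bounded above and away from zero. Theorem 1, applied to this class, gives part 1.

For part 2, let $T(s)$ be $e^{s/\nu}$ or $1/(\nu-s)$. On $[-1,1]$, the second derivative of $a\mapsto T((a-y)^2)$ lies between two positive constants depending on $\nu$. Extend this loss quadratically to $\mathbb R$ and apply Theorem 1 with the same weights. Clipping the output to $[-1,1]$ can only reduce the extended loss.

Each criterion is a concave nondecreasing function of $\mathbb E_S[g_\alpha(\varrho)T(L_f)]$, with slope at most $C_\nu$ on the relevant range. Bound it by its tangent at $f=h$ and take expectations. ∎

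If $\nu$ is the loss scale at which strong duality holds for a robust-optimal hypothesis, the double minimum in part 2 equals $\min_h\Psi(h)$.

## 6 Discussion

Misspecification makes the best hypothesis depend on the target, but a learner need not identify that hypothesis in order to match it. For $d/4<\beta<d/2$, no learner can select from the span of the class with excess risk $O(1/n)$, even if it knows the target covariate law. A source-only learner that leaves the class attains that rate. For $\beta\ge d/6$, the contribution of the target sample to the minimax risk is at most a constant factor.

The results have limitations. The learner of Theorem 1 comes from a minimax argument, so we do not have an efficient algorithm, and the guarantee holds in expectation. The proof uses curvature and does not cover the zero–one loss. It also needs two-sided bounds on the ratio and on the source density relative to a known measure. Theorem 6 shows sharpness for each rank profile, although a particular class with that profile may be easier. For $\beta<d/6$ with target data, we have not determined the dependence on $N$. Finally, Corollary 8 does not select the loss scale $\nu$.

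## Appendix A. Lower bounds with target covariates

Step 1 of Theorem 6 gives the term $\log N/n$ for every $m$, since there $p=q=1$. We prove the remaining bounds with one construction.

**Construction.** Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be its copy on the dyadic cube $Q$, with the same height. Let $\theta$ and the $\tau_Q$ be independent fair signs. For levels $i_0\le i\le i_1$, put $T_i=\sum\tau_Q\psi_Q$, where the sum is over cubes of side $2^{-i}$. Define
$$a_i=c_02^{-i\beta},\qquad u=\sum_ia_iT_i,\qquad\eta=\sum_i\gamma_iT_i,\qquad b=\|\psi\|^2\sum_ia_i\gamma_i,$$
where $\gamma_i\ge0$ and $\sum_i\gamma_i\le1/2$.

Differences of $u$ of order $r>\beta$ and step length $s$ are at most $C\sum_ia_i\min\{1,(2^is)^r\}\le Cc_0s^\beta$. For small $c_0$, the Hölder–Zygmund norm of $u$ is therefore at most $1/4$. Take
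$$(p,q)=(1,\,1+\theta u)\ \text{ if }m\le n,\qquad(p,q)=(1-\theta u,\,1)\ \text{ if }m>n .$$
Let the joint source density be $\{p(x)+y\eta(x)\}/2$, which is at least $1/8$. Let $\mathcal H=\{\pm b\}$.

In the second case the target sample is uninformative and may be discarded. The data $D$ thus comprise at most $2n$ observations. Call the $K=2^{i_0d}$ cubes of level $i_0$ *cells*, and put $a=a_{i_0}$. Then $|u|\le Ca$, and every cell has mass $1/K$ under both $p$ and $q$.

**Step 1: the excess risk.** With $\zeta=\varrho\eta$,
$$R_T(f)-R_T(\theta b)=\int qf^2-2\langle f,\zeta\rangle-b^2+2b\theta\int\zeta .$$
Write $\varrho=G(u)+\theta F(u)$, where $(G,F)$ is $(1,u)$ in the first case and $(1,u)/(1-u^2)$ in the second. Then $G$ is even and $1\le F'\le2$. At each $x$, symmetry gives $\mathbb E[G(u)\eta]=0$. Averaging over one sign at a time gives
$$\sum_ia_i\gamma_iT_i(x)^2\le\mathbb E[F(u)\eta]\le2\sum_ia_i\gamma_iT_i(x)^2\le Cb,\tag{6}$$
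where $T_i(x)^2$ is not random. Thus $\mathbb E[\theta\int\zeta]\ge b$. Since $q\ge3/4$, every learner has average excess risk at least
$$b^2-C\,\mathbb E\|\mathbb E[\zeta-\eta\mid D]\|^2-C\,\mathbb E\|\mathbb E[\eta\mid D]\|^2.\tag{7}$$
If the output lies in $\operatorname{span}\mathcal H$, it is constant and hence orthogonal to $\eta$. The last term of (7) is then absent.

**Step 2: information about $\theta$.** Apply (4), with $U$ recording the cell of each observation. This record is independent of all the signs. Given $U$ and $\theta$, different cells hold independent data.

If $m\le n$, the law of the data in a cell depends on $\theta$ only when the cell holds both a source and a target observation. If $m>n$, it depends on $\theta$ only when the cell holds at least two observations, because the joint density averages to $1/2$ over the signs. By convexity, the divergence in such a cell is at most $Ca^2$ times the number of observations it holds. That number is at most twice the number of pairs of the relevant kind in the cell. The expected total number of these pairs is at most $nm_*/K$, so
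$$\mathbb E(\mathbb E[\theta\mid D])^2\le Ca^2nm_*/K .$$

**Step 3: the two error terms.** If the cell containing $x$ is empty, its signs remain fair and independent of $\theta$ given $D$. By (6), we then have $|\mathbb E[\zeta(x)-\eta(x)\mid D]|\le Cb\,|\mathbb E[\theta\mid D]|$. The cell is occupied with probability at most $2n/K$, and $|\zeta-\eta|\le Ca$ always. Hence
$$\mathbb E\|\mathbb E[\zeta-\eta\mid D]\|^2\le Cb^2a^2nm_*/K+Ca^2n/K .$$

Because $\psi$ is Lipschitz and has mean zero, expansions at levels $i$ and $j$ have correlation at most $C2^{-|i-j|}$. It follows that $\|\sum_Qc_Q\psi_Q\|^2\le C\sum_Qc_Q^2|Q|$. For $Q$ at level $i$, inequality (4) with all other signs revealed gives
$$\mathbb E(\mathbb E[\tau_Q\mid D])^2\le Cn|Q|(\gamma_i^2+a_i^2).$$
Substituting these bounds into (7), we obtain the lower bound
$$b^2\Big(1-\frac{Ca^2nm_*}K\Big)-\frac{Ca^2n}K-Cn\sum_i2^{-id}\gamma_i^4,\tag{8}$$
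whose last term is absent for $\mathfrak M^{\rm span}_{n,m}$.

**Step 4: choice of levels.** For $\beta<d/4$, use one level with $\gamma_{i_0}=1/2$, so that $b\asymp a\asymp K^{-\beta/d}$. Let $K$ be the least power of $2^d$ exceeding
$$C_1\max\{(nm_*)^{d/(2\beta+d)},\,n^{d/(d-2\beta)}\}.$$
For a large constant $C_1$, (8) is at least $cK^{-2\beta/d}$. This proves part 2. It also proves part 1 for $\beta<d/4$, because the second entry is the maximum when $m=0$ or $\beta\ge d/6$.

For $\beta=d/4$ and large $n$, use the $k\asymp\log n$ levels with $n^{3/2}\le2^{id}\le n^{7/4}$. Put $\gamma_i=t2^{id/4}$ with $t^2=c_2k/n$. Then
$$\sum_i\gamma_i\le Ctn^{7/16}\to0,\qquad b\asymp kt,\qquad\frac{a^2nm_*}K\le Cn^{-1/4},\qquad\frac{a^2n}K\le Cn^{-5/4}.$$
The last term of (8) is $Cnkt^4=Cc_2k^2t^2$. For small $c_2$, (8) is therefore at least $ck^3/n$. Bounded $n$ is covered by the bound $c/n$.

For part 3, use one level with $K$ of order $C_1\max\{(nm_*)^{d/(2\beta+d)},n\}$. If the first entry is the maximum, (8) gives $c(nm_*)^{-2\beta/(2\beta+d)}$. Otherwise that quantity is at most $c/m_*$.

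It remains to prove the bound $c/m_*$. For $m\ge n$ it is the bound $c/n$. For $m<n$, take $p=1$, regression function $\psi/2$, and $q=1+\theta a\psi$ with $a=c/\sqrt m$. The best constant is $\theta b$, where $b=a\|\psi\|^2/2$. By (4), every constant-valued learner has average excess risk at least $b^2(1-Cma^2)\ge c/m$. ∎

## Appendix B. Second-order weights

We prove the upper bound in part 3 of Theorem 7. Put $s=\beta/(2\beta+d)$. The claim is trivial for bounded $m_*$. Otherwise split the source sample into three comparable blocks, and split $m_*$ target covariates into two.

**Step 1: the weights.** Consider the projection density estimator from $k$ observations, onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on $K$ equal cubes. Its kernel is $O(K)$ and vanishes between different cubes. It therefore has the following properties.

- Its bias is uniformly $O(K^{-\beta/d})$, and its pointwise variance is $O(K/k)$.
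- If $K\le k$, its pointwise fourth central moment is $O(K^2/k^2)$.
- Its inner product with any $F\in L^2$ has variance at most $B\|F\|^2/k$.

From the first blocks, form such estimators with $K\asymp k^{d/(2\beta+d)}$ and clip them to $[1/B,B]$. The resulting independent pilots $\hat p,\hat q$ satisfy, uniformly in $x$,
$$\mathbb E(\hat p-p)^4\le Cn^{-4s},\qquad\mathbb E(\hat q-q)^2\le Cm_*^{-2s}.$$
From the second blocks, form unclipped estimators $\check p,\check q$ with $K\asymp(nm_*)^{d/(2\beta+d)}$. Define the signed weight
$$\hat w=\frac{\check q}{\hat p}-\frac{\hat q(\check p-\hat p)}{\hat p^2}.$$
It satisfies $\mathbb E\hat w(x)^2\le C(1+K/m_*)$. Its mean $\bar w$ given the pilots satisfies
$$\bar w-\varrho=\frac{p-\hat p}{\hat p}\Big(\frac qp-\frac{\hat q}{\hat p}\Big)+O(K^{-\beta/d}),\qquad\text{so}\qquad\mathbb E\|\bar w-\varrho\|^2\le C(nm_*)^{-2s}.$$

**Step 2: risk differences.** Let $\hat R(h)$ be the average of $\hat w(X)\ell(h(X),Y)$ over the third source block. For $g,h\in\mathcal H$, put
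$$F(x)=p(x)\,\mathbb E[\ell(g(x),Y)-\ell(h(x),Y)\mid X=x].$$
Then $|F|\le C|g-h|$ and $R_T(g)-R_T(h)=\langle\varrho,F\rangle$. Given $\hat w$, the difference $\hat R(g)-\hat R(h)$ has mean $\langle\hat w,F\rangle$. Its error splits into third-block noise, $\langle\hat w-\bar w,F\rangle$ and $\langle\bar w-\varrho,F\rangle$. The mean squared error is thus at most
$$C\|g-h\|^2\Big\{\frac{1+K/m_*}n+\frac1{m_*}+(nm_*)^{-2s}\Big\}.$$
Let $\Lambda$ be the largest ratio of the absolute error to $\|g-h\|$, over pairs with $\|g-h\|>0$. Summing over pairs gives
$$\mathbb E\Lambda^2\le CN^2\{m_*^{-1}+(nm_*)^{-2s}\}.$$

**Step 3: aggregation.** Put $\kappa=1/(8BM)$. Choose $(g,h)\in\mathcal H^2$ to minimize $\hat R(g)+\hat R(h)-\kappa\|g-h\|^2$, and output $\hat f=(g+h)/2$. Let $h^\star$ minimize $R_T$ over $\mathcal H$. Comparison with the pair $(g,h^\star)$ gives
$$R_T(h)-R_T(h^\star)\le\Lambda\|h-h^\star\|+\kappa\|g-h\|^2-\kappa\|g-h^\star\|^2 .$$
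The same inequality holds with $g$ and $h$ exchanged. By strong convexity,
$$R_T(\hat f)\le\tfrac12\{R_T(g)+R_T(h)\}-\kappa\|g-h\|^2 .$$
Averaging the two comparisons yields $R_T(\hat f)-R_T(h^\star)\le\Lambda^2/(4\kappa)$, which proves the bound. ∎
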